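# A Short Hardness Proof for Envy-Free Partial Allocations with Ternary Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** When indivisible goods may be left unallocated, envy-freeness can always be achieved by handing out nothing. Bredereck, Kaczmarczyk, Luo, and Sun showed that deciding whether one can do any better is strongly NP-hard for additive utilities with values in $\{0,v,u\}$, for all fixed integers $0<v<u$. This holds whether one asks for utilitarian welfare, egalitarian welfare, number of allocated goods, or minimum bundle size to be at least one. Their proof has three reductions, chosen according to the ratio $u/v$, and a fourth that transfers hardness between the measures. We prove the same theorem by one short reduction from satisfiability, which covers all ratios and all four measures at once.

## 1 Introduction

An allocation of indivisible resources is envy-free if nobody would rather have somebody else's bundle. The empty allocation qualifies, so one usually asks for efficiency as well. For classical notions such as Pareto-efficiency, this leads to hard computational problems [2].

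Bredereck et al. [3] asked how little efficiency suffices to cause hardness. Their weakest requirements are that some agent, or every agent, receives a resource, and that some agent, or every agent, obtains positive utility. With additive $0/1$-utilities, all four problems are solvable in polynomial time. With additive utilities from $\{0,v,u\}$, for any fixed integers $0<v<u$, all four are strongly NP-hard. The latter statement does not depend on the arithmetic of $u$ and $v$, but its proof does. We give a proof that treats all values alike.

### 1.1 Related Work

The theorem we reprove is Theorem 7 of Bredereck et al. [3], and theirs is the only earlier proof that we know of. They first treat egalitarian welfare by separate reductions from Exact Cover by 3-Sets for three cases: $u/v$ is an integer greater than two, equals two, or is not an integer (Lemmas 4–6). The last two cases use gadgets that raise the agents' demands, together with families of agents, indexed by triples of resources, whose envy excludes unwanted bundles. A further reduction (Lemma 3) adds *shadow* agents and resources to reach the other three measures. We borrow the shadow gadget in a modified form. Forcing an agent to collect $\lceil u/v\rceil$ resources of value $v$, by allocating elsewhere a resource that it values at $u$, is also an idea from their proofs.

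Our encoding of a formula comes from max-min allocation, where there are no envy constraints. The two literals of a variable compete for one valuable resource, and the loser uses up the resources that its clauses could have taken. Chakrabarty et al. [4, Theorem 7] use this gadget, following Ebenlendr et al. [6]. Amanatidis et al. [1] and Fitzsimmons et al. [7] use versions of it for Nash welfare with three utility values. The latter apply it when the largest value is at most twice the middle one, and give a different reduction otherwise. See Vu et al. [9] for recent results on max-min allocation with few values. These works concern optimal welfare, whereas our question is whether a non-trivial envy-free allocation exists.

### 1.2 Contributions and Outline

Our contribution is a way of combining these gadgets that makes the rest of the original construction unnecessary (see Table 1). It rests on two choices.

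First, *every* agent values the shadow resources at $u$, whereas in [3] the non-shadow agents value them at $v$. As a result, a non-empty envy-free allocation must give everybody utility at least $u$. This one fact both identifies the four measures and enforces the encoding of the formula.

Second, in the intended allocation, no agent likes more than one resource in anybody else's bundle. Utility $u$ is therefore enough to rule out envy, and it does not matter whether $v$ divides $u$.

*Table 1: Comparison of the two proofs, for fixed $u$ and $v$.*

| | Bredereck et al. [3] | This paper |
|---|---|---|
| constructions of allocation instances | four | one |
| case distinction on $u/v$ | three cases | none |
| agents that exclude mixed bundles | in two of the cases | none |
| number of agents, in the size of the source instance | up to cubic | linear |

Section 2 contains the definitions and Section 3 the proof. The only result we use without proof is the NP-hardness of satisfiability.

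## 2 Preliminaries

We follow the model of [3]. There are a finite set $\mathcal R$ of *resources* and a finite, non-empty set $\mathcal A$ of *agents*. Agent $a$ has a *utility function* $w_a\colon\mathcal R\to\mathbb N_0$, extended to sets by $w_a(B)=\sum_{r\in B}w_a(r)$. We say that $a$ *likes* $r$ if $w_a(r)>0$.

An *allocation* $\pi$ gives the agents pairwise disjoint *bundles* $\pi(a)\subseteq\mathcal R$, which need not cover $\mathcal R$. It is *non-empty* if some bundle is non-empty. It is *envy-free* if $w_a(\pi(a))\ge w_a(\pi(a'))$ for all agents $a,a'$. The four efficiency measures are utilitarian social welfare, egalitarian social welfare, size, and min-cardinality:

$$
\begin{aligned}
\operatorname{usw}(\pi)&=\sum_{a\in\mathcal A} w_a(\pi(a)), &\qquad \operatorname{esw}(\pi)&=\min_{a\in\mathcal A} w_a(\pi(a)),\\
\operatorname{size}(\pi)&=\sum_{a\in\mathcal A}|\pi(a)|, & \operatorname{mcar}(\pi)&=\min_{a\in\mathcal A}|\pi(a)|.
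\end{aligned}
$$

Each such measure $\mathcal E$ defines a decision problem.

> **$\mathcal E$-Envy-Free Partial Allocation ($\mathcal E$-EF-PA)**
>
> **Input:** Resources $\mathcal R$, agents $\mathcal A$, utility functions $(w_a)_{a\in\mathcal A}$, and a threshold $t$.
>
> **Question:** Does some envy-free allocation $\pi$ satisfy $\mathcal E(\pi)\ge t$?

Satisfiability of formulas in conjunctive normal form is NP-hard [5]. It remains so when *every literal lies in at most two clauses*, by the following standard argument [8]. If a variable has $d\ge2$ occurrences, replace them by new variables $x_1,\dots,x_d$ and add the clauses
$$(\neg x_1\vee x_2),\ \dots,\ (\neg x_{d-1}\vee x_d),\ (\neg x_d\vee x_1).$$
These clauses hold exactly when the new variables agree, so satisfiability is unchanged. Afterwards, each literal lies in at most one old clause and at most one new clause.

## 3 Ternary Valuations

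The idea of the reduction is that allocating anything at all forces every agent to obtain utility at least $u$. An agent representing a literal can do so in two ways. It can take the single resource of its variable, or it can take a whole block of cheaper resources. In the second case, nothing from that block is left for the clauses containing the literal.

**Theorem 1** (Bredereck et al. [3, Theorem 7])**.** *Fix integers $0<v<u$ and a measure $\mathcal E\in\{\operatorname{usw},\operatorname{esw},\operatorname{size},\operatorname{mcar}\}$. Then $\mathcal E$-EF-PA is strongly NP-hard, even when $t=1$ and all utilities for single resources lie in $\{0,v,u\}$.*

*Proof.* Let $\varphi$ be a formula in conjunctive normal form, with at least one variable, in which every literal lies in at most two clauses. Put $k=\lceil u/v\rceil$, so that
$$k\ge2\qquad\text{and}\qquad (k-1)v<u\le kv.$$

We create the following resources.

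- For each variable $x$, there is a *variable resource* $r_x$.
- For each variable $x$ and each literal $\ell\in\{x,\neg x\}$, there is a *block* $B_\ell$ of $k$ new resources. For each clause $C$ containing $\ell$, we designate a resource $r_{\ell,C}\in B_\ell$, using different resources for different clauses. This is possible because $k\ge2$.
- We call all of the above *formula resources*, and add equally many *shadow resources*.

Every agent values every shadow resource at $u$. The agents and their other positive utilities are as follows; all remaining utilities are $0$.

- For each variable $x$ and each $\ell\in\{x,\neg x\}$, a *literal agent* $a_\ell$ values $r_x$ at $u$ and each resource of $B_\ell$ at $v$.
- For each clause $C$, a *clause agent* $a_C$ values $r_{\ell,C}$ at $u$ for each $\ell\in C$.
- For each formula resource $r$, a *shadow agent* $s_r$ values $r$ at $v$.

Together with $t=1$, this defines an instance $\mathcal I$ of $\mathcal E$-EF-PA. We make four observations about an arbitrary non-empty envy-free allocation for $\mathcal I$.

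**Ob. 1.** *Some shadow resource is allocated.* Suppose not. Then some formula resource is allocated. Some literal agent likes it, so by envy-freeness this agent's bundle is non-empty and contains a formula resource $r$. The shadow agent $s_r$ likes only $r$ and the shadow resources. Hence it has utility $0$ and envies that literal agent, a contradiction.

**Ob. 2.** *Every agent has utility at least $u$.* By Ob. 1 some bundle contains a shadow resource, and that bundle is worth at least $u$ to everybody.

**Ob. 3.** *Only shadow agents hold shadow resources.* All formula resources together are worth only $v<u$ to a shadow agent. By Ob. 2, each shadow agent therefore holds a shadow resource. There are as many shadow agents as shadow resources, so none is left over.

**Ob. 4.** *Each clause agent $a_C$ holds $r_{\ell,C}$ for some $\ell\in C$. Each literal agent $a_\ell$, where $\ell\in\{x,\neg x\}$, holds $r_x$ or all of $B_\ell$.* By Obs. 2 and 3, these agents obtain utility at least $u$ from formula resources. They like no formula resources besides those named, and a proper subset of $B_\ell$ is worth at most $(k-1)v<u$ to $a_\ell$.

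We claim that $\varphi$ is satisfiable if and only if $\mathcal I$ is a YES-instance.

$(\Longrightarrow)$ Fix a satisfying assignment. For each variable $x$, give $r_x$ to the agent of its true literal, and give the agent of its false literal $\ell$ the block $B_\ell$. For each clause $C$, choose a true literal $\ell\in C$ and give $r_{\ell,C}$ to $a_C$. Give each shadow agent a different shadow resource. The bundles are disjoint, because the clause agents receive distinct resources from blocks of true literals.

Since $kv\ge u$, every agent has utility at least $u$. In particular, all four measures are at least $1$. Each bundle is either a single resource or a block $B_\ell$ held by $a_\ell$, and no agent other than $a_\ell$ likes more than one resource of $B_\ell$. Thus every agent values every other agent's bundle at no more than $u$, and the allocation is envy-free.

$(\Longleftarrow)$ Let $\pi$ be envy-free with $\mathcal E(\pi)\ge1$. Whichever measure $\mathcal E$ is, $\pi$ is non-empty, so Ob. 4 applies. Make a literal $\ell\in\{x,\neg x\}$ true if $a_\ell$ holds $r_x$. This is consistent because $r_x$ has at most one holder. Set any remaining variables arbitrarily.

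Consider a clause $C$. By Ob. 4, the agent $a_C$ holds $r_{\ell,C}\in B_\ell$ for some $\ell\in C$. Then $a_\ell$ does not hold all of $B_\ell$, so by Ob. 4 again it holds its variable resource. Hence $\ell$ is true and $C$ is satisfied.

Finally, if $\varphi$ has $p$ variables and $q$ clauses, then $\mathcal I$ has $2(2k+1)p$ resources and $(2k+3)p+q$ agents. As $u$ and $v$ are fixed, $\mathcal I$ can be built in polynomial time, and its utilities and threshold are bounded by a constant. This gives strong NP-hardness. $\qquad\blacksquare$

## 4 Conclusions

For additive utilities in $\{0,v,u\}$ with fixed integers $0<v<u$, one construction proves hardness at threshold $t=1$ for all four efficiency measures. A satisfiable formula yields an envy-free allocation in which everybody has utility at least $u$. An unsatisfiable one yields an instance whose only envy-free allocation is empty. The ratio $u/v$ affects only the size of the blocks, and with it the number of shadow agents and resources.

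The argument relies on the value $0$, both to confine the shadow resources to the shadow agents and to keep the blocks from being envied. It therefore does not address the question, raised in [3], of utilities with two positive values such as $1$ and $2$.
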